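# Simulation reduction of the O(N) ferromagnet to bipartite perfect matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the O(N) model each node of a graph carries a unit vector in $\mathbb R^N$. The cases $N=1,2,3$ are the Ising, XY and classical Heisenberg models. Here, for every $N\ge2$, the ferromagnetic model with zero or unidirectional field is reduced to polynomially many problems about weighted perfect matchings in bipartite graphs. This gives an approximate sampler and a randomized approximation scheme for the partition function, on every graph and at every positive temperature. The running time is polynomial in the input size, $N$, the total strength of the interactions and fields, and the inverse error.

In $N-2$ of the coordinates the reduction also allows arbitrary fields, and couplings of either sign that are no stronger than those in the other two coordinates. With arbitrary fields in all $N$ coordinates, approximation is NP-hard. The main step is a Poincaré inequality: if the unidirectional field is at least $h>0$ at every node, then the joint law of these $N-2$ coordinates has Poincaré constant at most $1/h$, whatever the graph and the strength of the couplings.

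## 1 Introduction

The ferromagnetic Ising model is one of the few spin systems that can be simulated in polynomial time on every graph at every temperature [8, 17]. Huber and Law [7] explained this by reducing the model to a distribution on matchings. Such a reduction lets results about matchings be applied to spins.

The Ising model is the first member of the family of O(N) ferromagnets, so it is natural to ask whether the whole family is tractable for the same reason. The high temperature expansion of the O(N) model is a system of loops, each carrying a factor of $N$ (see [12]). For $N=2$ this factor counts orientations of a loop, and the expansion becomes a flow problem. For general $N$ there is no evident way to build it from matchings.

This paper shows that only two coordinates of each spin need to be handled by matchings. Once these two are integrated out, the other $N-2$ can be sampled by a local random walk. The proof that the walk converges quickly also comes from matchings, through Alexandrov's inequality for permanents.

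Three simulation problems will be used. Throughout, graphs are simple, $n=\#V$, and $\|\cdot\|$ is the operator norm.

**Name.** VECTOR (Ferromagnet with $N$ components.)

**Instance.** An integer $N\ge2$, with $d=N-2$, and a graph $G=(V,E)$ with the following rational data. Each edge $e=uv$ has a number $J_e\ge0$ and a $d\times d$ matrix $A_e$ with $\|A_e\|\le J_e$. Each node has a number $h_v\ge0$, a vector $b_v\in\mathbb R^d$, and a positive semidefinite $d\times d$ matrix $Q_v$.

**Distribution.** The state space is $\mathcal S=(S^{N-1})^V$. Write $\varphi_v=(x_v,y_v)$ with $x_v\in\mathbb R^2$ and $y_v\in\mathbb R^d$. With respect to the uniform distribution on $\mathcal S$, the distribution $\pi_{\rm vec}$ has density $e^{H}/Z_{\rm vec}$, where

$$H(\varphi)=\sum_{e=uv}\big[J_e\,x_u\cdot x_v+y_u^{T}A_ey_v\big]+\sum_{v}\big[h_vx_{v,1}+b_v\cdot y_v-y_v^{T}Q_vy_v\big].\tag{1.1}$$

The usual O(N) ferromagnet with unidirectional field is the case $A_e=J_e\,\mathrm{Id}$, $b_v=0$, $Q_v=0$. Call $y_v$ the *transverse* part of the spin. The *weight* of an instance is

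$$\Lambda=1+\Big\lceil 2\sum_eJ_e+\sum_v\big(h_v+|b_v|+2\|Q_v\|\big)\Big\rceil .$$

It satisfies

$$|H(\varphi)|\le\Lambda,\qquad |H(\varphi)-H(\varphi')|\le\Lambda\max_v|\varphi_v-\varphi_v'|.\tag{1.2}$$

**Name.** XY (Two components, no field.)

**Instance.** A graph $G=(V,E)$ with edge weights $K_e\ge0$.

**Distribution.** Each node has a complex number $\omega_v$ of modulus 1. With respect to the uniform distribution, $\pi_{\rm xy}$ has density

$$\exp\Big(\sum_{e=uv}K_e\,\mathrm{Re}(\omega_v/\omega_u)\Big)\Big/Z_{\rm xy}.$$

**Name.** BMATCH (Perfect matchings of a bipartite graph.)

**Instance.** A nonnegative square matrix $W$ with positive permanent $\operatorname{per}W$.

**Distribution.** A bijection $\sigma$ from rows to columns has probability $\prod_iW_{i,\sigma(i)}/\operatorname{per}W$.

**Earlier work** For $N=1$, Jerrum and Sinclair [8] approximated the partition function, and Randall and Wilson [17] showed how to sample spins. Goldberg and Jerrum [5] showed that with fields of both signs the problem is as hard as approximately counting independent sets in bipartite graphs. Bravyi and Gosset [4] reduced a class of quantum ferromagnets to perfect matchings.

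For $N=2$, Miao [15, Appendix A] recently obtained polynomial time counting and sampling at every fixed temperature by a reduction to the permanent. That case is therefore not new. A version of the reduction is proved in Section 3 because its exact form is needed for an inequality.

For $N\ge3$, rapid mixing on general graphs is known at high temperature. Bauerschmidt and Bodineau [3] assume a bound on the spectrum of the coupling matrix, and Leake and Li [11] assume a bound on its row sums. We know of no published polynomial time algorithm, for any $N\ge3$, that covers all graphs at all temperatures.

The main result supplies such an algorithm for all $N$ at once.

**Theorem 1.1.** *There are randomized algorithms that, given an instance of VECTOR and $\epsilon\in(0,1)$,*

*(a) return a number that is within a factor $e^{\pm\epsilon}$ of $Z_{\rm vec}$ with probability at least $3/4$;*

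*(b) return a state whose law is within total variation distance $\epsilon$ of $\pi_{\rm vec}$.*

*Both run in time polynomial in the input length, $N$, $\Lambda$ and $1/\epsilon$.*

The proof is completed in Section 5. For fixed $N$, temperature and field strength, $\Lambda=O(n^2)$. So part (a) is a fully polynomial randomized approximation scheme for the O(N) ferromagnet on all graphs, including in zero field. Part (a) holds on a Turing machine. Since $\pi_{\rm vec}$ is continuous, part (b) also uses uniform random reals, real arithmetic and elementary functions at unit cost.

The reduction is of a looser kind than those in [7]. It solves many matching problems rather than one, and its cost is polynomial in $1/\epsilon$ rather than $\ln(1/\epsilon)$. The exponents are large and have not been optimized.

Theorem 1.1 rests on the following inequality. Let $\Omega\subset\mathbb R^{nd}$ be the product of $n$ closed unit balls of $\mathbb R^d$, and let $\nu$ be the law on $\Omega$ of $y=(y_v)_{v\in V}$ under $\pi_{\rm vec}$.

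**Theorem 1.2.** *Consider an instance of VECTOR with $N\ge3$ and $h_v\ge h>0$ for all $v$. Let $m_v(y)=\mathbb E[x_{v,1}\mid y]$. Then $0\le m_v\le1$, and every Lipschitz function $f:\Omega\to\mathbb R$ satisfies*

$$\operatorname{Var}_\nu f\le\frac1h\int\sum_vm_v|\nabla_vf|^2\,d\nu\le\frac1h\int|\nabla f|^2\,d\nu.\tag{1.3}$$

*For the usual O(N) ferromagnet with all $h_v=h$, the first inequality is an equality for $f=\sum_vy_{v,1}$.*

The proof follows the pattern of the Bochner argument of Bakry and Émery [2], but uses complex vector fields. These are analogues for the sphere of the horospherical translations that appear in the study of hyperbolic spins [20]. Quadratic inequalities of the same type as Alexandrov's also drive recent counting algorithms for matroids [1, 16]. Freezing some coordinates to expose a simpler ferromagnet is familiar from Wolff's cluster algorithm [21].

Section 2 states the facts about matchings that are needed. Section 3 reduces XY to BMATCH and deduces a correlation inequality. Section 4 proves Theorem 1.2, and Section 5 turns it into the algorithms. Section 6 gives applications, and shows that neither the restriction on the fields nor the one on the couplings can be dropped.

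## 2 Sampling BMATCH and an inequality for permanents

Two known results about bipartite matchings are used. The first is due to Jerrum, Sinclair and Vigoda. Its sampling statement follows from its counting statement by self-reducibility [10].

**Theorem 2.1** ([9]). *Given a rational instance $W$ of BMATCH and $\epsilon\in(0,1)$, one can estimate $\operatorname{per}W$ within a factor $e^{\pm\epsilon}$ with probability at least $1-\epsilon$, and can sample a matching within total variation distance $\epsilon$. The time is polynomial in the input length and $1/\epsilon$.*

The second is Alexandrov's inequality. A proof for positive rows is in [13], and the nonnegative case follows by continuity.

**Theorem 2.2.** *Fix $k-2$ nonnegative row vectors of length $k$. Let $p(a,c)$ be the permanent of the matrix obtained by adding two more rows $a$ and $c$. If $a$ is nonnegative and $c$ is any real vector, then*

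$$p(a,a)\,p(c,c)\le p(a,c)^2.$$

## 3 Reducing XY to perfect matchings

Each edge $e=uv$ gives two *arcs* $(u,v)$ and $(v,u)$. A *current* $I$ assigns a nonnegative integer to each arc, so that the total entering each node equals the total leaving it. The unnormalized XY density is

$$P(\omega)=\prod_{(u,v)}\exp\Big(\frac{K_{uv}}2\,\frac{\omega_v}{\omega_u}\Big).$$

Expanding the exponentials and averaging over $\omega$ gives

$$Z_{\rm xy}=\sum_{I}\prod_{(u,v)}\frac{(K_{uv}/2)^{I(u,v)}}{I(u,v)!}.\tag{3.1}$$

Let $\pi_{\rm cur}$ be the distribution on currents proportional to the terms of this sum.

**From matchings to currents** Fix a positive integer $M$ and set $\lambda_e=K_e/(2M)$. Build a square matrix $W_M$ with $M$ rows for each arc and $M\deg(v)$ columns for each node $v$. A row for the arc $(u,v)$ has entry 1 in the columns of $u$, entry $\lambda_{uv}$ in the columns of $v$, and 0 elsewhere. Given a matching, let $I(u,v)$ be the number of rows of $(u,v)$ that are matched to columns of $v$.

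The matrix corresponds to the following approximation of $P$:

$$P_M(\omega)=\prod_{(u,v)}\Big(1+\lambda_{uv}\frac{\omega_v}{\omega_u}\Big)^M=\frac{\prod_{(u,v)}(\omega_u+\lambda_{uv}\omega_v)^M}{\prod_v\omega_v^{M\deg(v)}}.\tag{3.2}$$

Write $Z_M=\int P_M$, where integrals in this section are averages over uniform $\omega$.

**Lemma 3.1.** *Suppose $M\ge\max_eK_e$ and $\theta:=\sum_eK_e^2/M<1$. Then*

$$\operatorname{per}W_M=Z_M\prod_v(M\deg(v))!,\qquad(1-\theta)Z_{\rm xy}\le Z_M\le Z_{\rm xy}.$$

*The image $I$ of a draw from BMATCH with input $W_M$ is within total variation distance $\theta$ of $\pi_{\rm cur}$.*

*Proof.* An assignment of each row to one end of its arc sends exactly $M\deg(v)$ rows to every $v$ if and only if $I$ is a current. Each such assignment comes from $\prod_v(M\deg(v))!$ matchings. Apart from this factor, the total weight of the matchings that map to $I$ is therefore

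$$\prod_{(u,v)}\binom M{I(u,v)}\lambda_{uv}^{I(u,v)}.\tag{3.3}$$

By (3.2) these weights sum to $Z_M$. Each is at most the corresponding term of (3.1). Hence $Z_M\le Z_{\rm xy}$, and the total variation distance is at most $1-Z_M/Z_{\rm xy}$.

For complex $t$ with $|t|\le1/2$ we have $|\ln(1+t)-t|\le|t|^2$. It follows that $P_M/P=e^{u}$ with $|u|\le\theta/2$, and so $|P_M-P|\le\theta P$. Averaging gives $Z_M\ge(1-\theta)Z_{\rm xy}$. $\square$

**From currents to spins** Given a current $I$, carry out the following steps, making all random choices independently.

1. Draw $I(u,v)$ arrows from $u$ to $v$. At each node choose a uniform bijection between entering and leaving arrows. This divides the arrows into closed loops. Give each loop color 1 or 2 by a fair coin. Let $p_k(e)$ be the number of arrows of color $k$ on $e$, and let $2q_{v,k}=\sum_{e\ni v}p_k(e)$.

2. Choose $a_{v,1},a_{v,2}\ge0$ with $a_{v,1}^2\sim\mathrm{Beta}(q_{v,1}+\frac12,\,q_{v,2}+\frac12)$ and $a_{v,1}^2+a_{v,2}^2=1$. For $e=uv$ put $K_{e,k}=K_ea_{u,k}a_{v,k}$.

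3. For each color $k$, open the edges with $p_k(e)>0$, and open each other edge with probability $1-e^{-K_{e,k}}$. Give each open component a fair sign, and let $\xi_{v,k}$ be the sign at $v$. Output $\omega_v=\xi_{v,1}a_{v,1}+\mathrm i\,\xi_{v,2}a_{v,2}$.

Step 1 passes to the colored loop representation of the model (see [12]). Step 3 is the coupling of Lupu and Werner [14].

**Lemma 3.2.** *If $I\sim\pi_{\rm cur}$, then the output has law $\pi_{\rm xy}$.*

*Proof.* Let $t_e$ be the number of arrows on $e$ and $q_v$ the number entering $v$. Label the arrows on each edge in uniformly random order, and regard them as links with directions. A choice of numbers $t_e$, directions, and bijections then has probability proportional to

$$\prod_e\frac{(K_e/2)^{t_e}}{t_e!}\prod_v\frac1{q_v!}.\tag{3.4}$$

Forget the directions, keeping only the pairing of links at each node. Every pairing is compatible with two directions for each loop, and also with two colors for each loop. So after coloring, each choice of numbers, pairings and colors again has probability proportional to (3.4).

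Given $p_1,p_2$, there are $\prod_e\binom{t_e}{p_1(e)}$ ways to color the links. For each there are $\prod_v(2q_{v,1}-1)!!\,(2q_{v,2}-1)!!$ pairings that respect the colors. Since $\sum_et_e=\sum_vq_v$, the probability of $(p_1,p_2)$ is proportional to

$$\prod_e\frac{K_e^{p_1(e)+p_2(e)}}{p_1(e)!\,p_2(e)!}\prod_v\frac{(2q_{v,1}-1)!!\,(2q_{v,2}-1)!!}{2^{q_v}q_v!}.\tag{3.5}$$

The factor at $v$ is the average of $\cos^{2q_{v,1}}\alpha\,\sin^{2q_{v,2}}\alpha$ over a uniform angle $\alpha$.

Now start instead from $\omega\sim\pi_{\rm xy}$, and let $a_{v,1},a_{v,2}$ be the absolute values of the real and imaginary parts of $\omega_v$. Given $a$, the two sign vectors are independent Ising models with couplings $K_{e,k}$. The average over signs of the $k$th Ising weight is

$$\sum_{p}\prod_eK_{e,k}^{p(e)}/p(e)!,$$

where $p$ ranges over nonnegative integer edge weights with even sum at every node. Given $a$, draw $p_1$ and $p_2$ independently with probabilities proportional to these terms. The joint weight of $(a,p_1,p_2)$ is then (3.5) with the factor at $v$ replaced by $a_{v,1}^{2q_{v,1}}a_{v,2}^{2q_{v,2}}$.

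Thus $(p_1,p_2)$ has law (3.5), and the conditional law of $a$ is the one in step 2. So steps 1 and 2 generate this same triple. Finally, the coupling lemma of [14] says that if $p_k$ has the law just described, then the open edges in step 3 form the random cluster model with couplings $K_{e,k}$. Fair signs on its components give the Ising model. $\square$

**Corollary 3.3** (compare [15]). *In time polynomial in the input length, $\sum_eK_e$ and $1/\epsilon$, one can estimate $Z_{\rm xy}$ within a factor $e^{\pm\epsilon}$ with probability at least $1-\epsilon$, and can sample $\pi_{\rm xy}$ within total variation distance $\epsilon$.*

*Proof.* Choose $M$ so that $\theta\le\epsilon/4$, and combine Theorem 2.1 with Lemmas 3.1 and 3.2. $\square$

Changing the $K_e$ by a total amount $t$ changes $\ln P$ by at most $t$. Irrational couplings can therefore be rounded before the corollary is applied.

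**A correlation inequality** The reduction also carries Theorem 2.2 over to spins. The square in the next lemma is the square of a complex number, with no absolute value.

**Lemma 3.4.** *Let $\omega\sim\pi_{\rm xy}$, fix a node $o$, and put $\zeta_v=\omega_v/\omega_o$. Then $\mathbb E\zeta_v$ and $\mathbb E[\zeta_u\zeta_v]$ are real and nonnegative for all $u,v$, including $u=v$. For all real numbers $c_v$,*

$$\mathbb E\Big[\Big(\sum_vc_v\zeta_v\Big)^2\Big]\le\Big(\mathbb E\sum_vc_v\zeta_v\Big)^2.$$

*Proof.* The first claim holds because $P$ has nonnegative Fourier coefficients.

For the second, give the node $o$ two additional columns in $W_M$, filled in by the same rule as before. A vector $c\in\mathbb R^V$ defines a new row, with entry $c_v$ in every column of $v$. Let $p(a,c)$ be the permanent after adding the rows defined by $a$ and $c$. Grouping matchings by the node to which each row is sent, and using (3.2), gives

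$$p(a,c)=C\int\Big(\sum_va_v\zeta_v\Big)\Big(\sum_vc_v\zeta_v\Big)P_M,$$

where $C$ is the product over nodes of the factorial of the number of columns. Take $a$ to be the indicator of $o$, so that $\sum_va_v\zeta_v=1$. Theorem 2.2 becomes

$$\int P_M\int\Big(\sum_vc_v\zeta_v\Big)^2P_M\le\Big(\int\sum_vc_v\zeta_v\,P_M\Big)^2.$$

As $M\to\infty$, $P_M\to P$ uniformly. $\square$

## 4 A Poincaré inequality for the transverse parts

In this section $N\ge3$ and $\mathbb E$ is expectation under $\pi_{\rm vec}$. Put

$$z_v=x_{v,1}+\mathrm i\,x_{v,2},\qquad r_v=|z_v|=\sqrt{1-|y_v|^2}.$$

For a uniform point of $S^{N-1}$, the part $y_v$ is uniform in the unit ball of $\mathbb R^d$, and the *phase* $z_v/r_v$ is uniform and independent of $y_v$.

Given $y$, form an instance of XY by adding to $G$ a node $o$ adjacent to all others, with

$$K_{uv}=J_{uv}r_ur_v,\qquad K_{ov}=h_vr_v.\tag{4.1}$$

The conditional law of the phases is the law of $(\zeta_v)$ in this instance. Let $H_\perp(y)$ be the sum of the terms of (1.1) that involve $y$, and let $\rho(y)$ be the average of $e^H$ over the phases. Then

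$$\rho(y)=e^{H_\perp(y)}Z_{\rm xy}(K(y)).\tag{4.2}$$

The density of $\nu$ is proportional to $\rho$, and $Z_{\rm vec}$ is the average of $\rho$ over $\Omega$.

Lemma 3.4 gives

$$m_v=\mathbb E[z_v\mid y]\ge0,\qquad\mathbb E[z_uz_v\mid y]\ge0.\tag{4.3}$$

Since $\zeta_o=1$, it also gives

$$\mathbb E[D^2\mid y]\le\mathbb E[D\mid y]^2\quad\text{whenever}\quad D=c_o(y)+\sum_{v\in V}c_v(y)z_v\ \text{ with all }c\text{ real}.\tag{4.4}$$

Call a function on $\Omega$ *smooth* if it is the restriction of a real $C^\infty$ function on $\mathbb R^{nd}$. For smooth $f$ and $g$ define

$$\mathcal E(f,g)=\mathbb E\sum_vm_v\,\nabla_vf\cdot\nabla_vg.$$

For the rest of the section assume $h_v\ge h>0$ for all $v$.

**Complex rotations** Let $a=(v,j)$ index the transverse coordinate $y_{v,j}$. Write $\partial_a$ for the derivative in that coordinate, and write $z_a=z_v$. Define

$$X_{a,k}=x_{v,k}\frac{\partial}{\partial y_{v,j}}-y_{v,j}\frac{\partial}{\partial x_{v,k}}\quad(k=1,2),\qquad L_a=X_{a,1}+\mathrm i\,X_{a,2}.$$

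Each $X_{a,k}$ generates a rotation of one sphere. Direct calculation gives

$$L_az_v=0,\qquad L_ay_{v,j}=z_v,\qquad L_a\bar z_v=-2y_{v,j},\tag{4.5}$$

and $L_a$ sends all other coordinates to zero. By (4.5), the vector field $L_aL_b-L_bL_a$ vanishes on every coordinate, so the $L_a$ commute.

Rotations preserve the uniform distribution. Hence, for complex $C^\infty$ functions $f,g$ on $\mathcal S$,

$$\mathbb E[f\,L_ag]=\mathbb E[g\,L_a^*f],\qquad\text{where }L_a^*f=-L_af-f\,L_aH.\tag{4.6}$$

No complex conjugate is taken in (4.6).

For a constant real vector $w=(w_v)\in\mathbb R^{nd}$ let $L_w=\sum_aw_aL_a$. In (1.1) substitute

$$x_u\cdot x_v=\tfrac12(z_u\bar z_v+\bar z_uz_v),\qquad x_{v,1}=\tfrac12(z_v+\bar z_v).$$

Applying (4.5) once and then again gives

$$L_wH=-\sum_{e=uv}J_e(z_u\,w_v\cdot y_v+z_v\,w_u\cdot y_u)-\sum_vh_v\,w_v\cdot y_v+\sum_vz_v\,w_v\cdot\nabla_vH_\perp,\tag{4.7}$$

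$$\begin{aligned}-\sum_{a,b}w_aw_bL_aL_bH={}&\sum_{e=uv}z_uz_v\big[J_e|w_u|^2+J_e|w_v|^2-2w_u^TA_ew_v\big]\\&+2\sum_vz_v^2\,w_v^TQ_vw_v+\sum_vh_vz_v|w_v|^2.\end{aligned}\tag{4.8}$$

Neither expression contains any $\bar z_v$. This is the reason for the choice of $L_a$, since it allows (4.3) and (4.4) to be applied.

**Lemma 4.1.** *Let $\psi$ be smooth on $\Omega$, and put $w_a=\partial_a\psi$ and $D=\sum_aL_a^*w_a$. Then $\mathbb E[D\mid y]$ is real, and*

$$\mathbb E[Dg]=\mathcal E(\psi,g)\quad\text{for every smooth }g\text{ on }\Omega,\tag{4.9}$$

$$\mathbb E\big[\mathbb E[D\mid y]^2\big]\ge h\,\mathcal E(\psi,\psi).\tag{4.10}$$

*Proof.* For a function $g$ of $y$ alone, $L_ag=z_a\partial_ag$. So (4.6) gives $\mathbb E[Dg]=\sum_a\mathbb E[z_aw_a\partial_ag]$. Conditioning on $y$ yields (4.9).

Next,

$$D=-\sum_az_a\partial_a^2\psi-\sum_aw_aL_aH.$$

By (4.7) this has the form required in (4.4). Therefore $\mathbb E[D\mid y]$ is real and

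$$\mathbb E\big[\mathbb E[D\mid y]^2\big]\ge\mathbb E[D^2].$$

It remains to bound $\mathbb E[D^2]$ from below. Since the $L_a$ commute,

$$L_bL_a^*f=L_a^*L_bf-f\,L_aL_bH.$$

Using (4.6) twice,

$$\mathbb E[D^2]=\sum_{a,b}\mathbb E[w_b\,L_bL_a^*w_a]=\sum_{a,b}\mathbb E[(L_aw_b)(L_bw_a)]-\sum_{a,b}\mathbb E[w_aw_bL_aL_bH].$$

In the first sum on the right, $(L_aw_b)(L_bw_a)=z_az_b(\partial_a\partial_b\psi)^2$. Its expectation is nonnegative by (4.3).

For the second sum use (4.8), which holds at each point with $w=\nabla\psi(y)$. The bracket multiplying $z_uz_v$ is nonnegative because $\|A_e\|\le J_e$. The factor $w_v^TQ_vw_v$ is also nonnegative. Both depend only on $y$, so by (4.3) these terms have nonnegative expectation. What remains is

$$\mathbb E\sum_vh_vm_v|w_v|^2\ge h\,\mathcal E(\psi,\psi).\qquad\square$$

**Passing to eigenfunctions** Lemma 4.1 will be applied to eigenfunctions of $\mathcal E$. Their smoothness needs an argument, because $m_v$ vanishes where $|y_v|=1$. Lifting the problem to $\mathcal S$ removes the boundary. Two standard theorems are then enough.

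* (Hörmander [6].) Consider $C^\infty$ vector fields $Y_j$ on a compact connected manifold without boundary, whose iterated brackets, together with the fields themselves, span every tangent space. Take adjoints with respect to a measure with positive $C^\infty$ density. Then $\sum_jY_j^*Y_j$ is subelliptic. In particular, it has an orthonormal basis of $C^\infty$ eigenfunctions with finite dimensional eigenspaces, and its kernel consists of the constants.

* (Schwarz [19].) Let a compact group act orthogonally on a Euclidean space. Every invariant $C^\infty$ function is a $C^\infty$ function of any finite set of generators of the invariant polynomials.

**Lemma 4.2.** *Let $f$ be smooth on $\Omega$. There are smooth functions $\psi_j$, orthogonal in $L^2(\nu)$, and numbers $\lambda_j>0$ such that*

$$f-\mathbb Ef=\sum_j\psi_j\ \text{ in }L^2(\nu),\qquad\mathcal E(f,f)=\sum_j\lambda_j\mathbb E\psi_j^2,$$

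*and $\mathcal E(\psi_j,g)=\lambda_j\mathbb E[\psi_jg]$ for every smooth $g$.*

*Proof.* Expand $e^{H-H_\perp}$ in powers of the $z_u$ and $\bar z_u$. Its average over the phases is an entire function $F$ of the variables $r_u^2$, with nonnegative coefficients and $F(0)=1$. The average of $z_ve^{H-H_\perp}$ is $r_v^2F_v$, where $F_v$ is entire in the same variables, has nonnegative coefficients, and satisfies $F_v(0)=h_v/2>0$. Therefore $m_v=\kappa_vr_v^2$, where $\kappa_v=F_v/F$ is a positive $C^\infty$ function on $\mathcal S$.

Let $\bar\pi$ be the distribution on $\mathcal S$ with density proportional to $\rho(y)$. This density is positive and $C^\infty$, and under $\bar\pi$ the law of $y$ is $\nu$. For $a=(v,j)$ let $Y_{a,k}=\sqrt{\kappa_v}\,X_{a,k}$, and let $\mathcal A=\sum Y_{a,k}^*Y_{a,k}$ in $L^2(\bar\pi)$.

The rotations $X_{a,k}$ at a node generate the Lie algebra of $SO(N)$, which acts transitively on the sphere. Multiplying vector fields by positive functions does not change the span of the fields and their iterated brackets. So Hörmander's theorem applies to $\mathcal A$. For functions $f,g$ of $y$ alone,

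$$\sum_k(Y_{a,k}f)(Y_{a,k}g)=\kappa_vr_v^2\,\partial_af\,\partial_ag,$$

and hence $\int g\,\mathcal Af\,d\bar\pi=\mathcal E(f,g)$.

Rotating the phase at $v$ preserves $\bar\pi$ and all the $\kappa_u$, and it rotates each pair $(X_{a,1},X_{a,2})$ at $v$. So $\mathcal A$ commutes with all phase rotations. Let $\psi_j$ be the nonzero projections of $f$ onto the eigenspaces of $\mathcal A$ with positive eigenvalue, and let $\lambda_j$ be these eigenvalues. Each $\psi_j$ is $C^\infty$ on $\mathcal S$ and does not depend on the phases.

Extend $\psi_j$ to a $C^\infty$ function on $(\mathbb R^N)^V$ and average the extension over phase rotations. By Schwarz's theorem the result is a $C^\infty$ function of the $y_v$ and the $|z_v|^2$. On $\mathcal S$ we have $|z_v|^2=1-|y_v|^2$, so $\psi_j$ is smooth on $\Omega$. The stated identities now follow from the eigenfunction expansions of $f$ and $\mathcal Af$. $\square$

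*Proof of Theorem 1.2.* The bounds on $m_v$ follow from (4.3) and $|z_v|\le1$. Let $f$ be smooth, and apply Lemma 4.1 to a function $\psi_j$ from Lemma 4.2. By (4.9), $\mathbb E[Dg]=\lambda_j\mathbb E[\psi_jg]$ for all smooth $g$, so $\mathbb E[D\mid y]=\lambda_j\psi_j$. Then (4.10) reads

$$\lambda_j^2\,\mathbb E\psi_j^2\ge h\lambda_j\,\mathbb E\psi_j^2.$$

Hence every $\lambda_j\ge h$, and $\mathcal E(f,f)\ge h\operatorname{Var}_\nu f$. For Lipschitz $f$, extend to a Lipschitz function on $\mathbb R^{nd}$, mollify, and pass to the limit by dominated convergence.

For the equality case take $\psi=\sum_vy_{v,1}$. The coupling terms in (4.7) cancel, leaving $D=h\psi$. Equation (4.9) with $g=1$ gives $\mathbb E\psi=0$, and with $g=\psi$ it gives $h\,\mathbb E\psi^2=\mathcal E(\psi,\psi)$. $\square$

## 5 Reduction of VECTOR to XY

By (4.2) and Corollary 3.3, the function $\rho$ can be evaluated approximately at any point. The reduction runs a Metropolis chain for $\rho$ on a fine grid and then fills in the phases. Assume $N\ge3$ until the final proof.

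**The grid** Fix a tolerance $s\in(0,1/2)$. Choose $\delta$ to be the reciprocal of an integer, put $\eta=\delta\sqrt d$ and $\gamma=3\Lambda\sqrt\eta$, and require

$$\eta<1,\qquad e^{2\gamma}\Big(\frac{1+\eta}{1-\eta}\Big)^{nd}\le1+s.\tag{5.1}$$

This can be done with $1/\delta$ polynomial in $n$, $d$, $\Lambda$ and $1/s$. Let $\Gamma=\Omega\cap\delta\mathbb Z^{nd}$, and let $\pi_\Gamma$ be the distribution on $\Gamma$ proportional to $\rho$.

Suppose $y,y'\in\Omega$ satisfy $|y_v-y_v'|\le2\eta$ for all $v$. Then $|r_v-r_v'|^2\le|r_v^2-r_v'^2|\le4\eta$. Spins with these transverse parts and equal phases are therefore at distance at most $3\sqrt\eta$. By (1.2),

$$e^{-\gamma}\le\rho(y)/\rho(y')\le e^\gamma.\tag{5.2}$$

Let $Y\sim\nu$. Round each coordinate of $(1-\eta)Y$ up or down to a multiple of $\delta$, independently, with the probabilities that preserve its mean. Call the result $T$. Every possible result lies in $\Gamma$ and is within $2\eta$ of $Y$ at every node.

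For $t\in\Gamma$, the function $y\mapsto\mathbb P(T=t\mid Y=y)$ is a product of tent functions, with Lebesgue integral at most $(\delta/(1-\eta))^{nd}$. So (5.2) gives

$$\mathbb P(T=t)\le e^\gamma\Big(\frac\delta{1-\eta}\Big)^{nd}\frac{\rho(t)}{\int_\Omega\rho}.\tag{5.3}$$

**Lemma 5.1.** *The grid sum satisfies*

$$e^{-\gamma}(1-\eta)^{nd}\le\frac{\delta^{nd}\sum_\Gamma\rho}{\int_\Omega\rho}\le e^\gamma(1+\eta)^{nd}.\tag{5.4}$$

*If $t\sim\pi_\Gamma$ and $U$ is independent and uniform on $[-\delta/2,\delta/2]^{nd}$, then $(t+U)/(1+\eta)$ is within total variation distance $s$ of $\nu$.*

*Proof.* Summing (5.3) over $t$ gives the lower bound. The cubes $(t+[-\delta/2,\delta/2]^{nd})/(1+\eta)$ have disjoint interiors and lie in $\Omega$. Every point of such a cube is within $2\eta$ of $t$ at each node. Integrating (5.2) over the cubes gives the upper bound.

By (5.1), (5.2) and the lower bound, the density of $(t+U)/(1+\eta)$ is at most $1+s$ times that of $\nu$. $\square$

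**The chain** From $t\in\Gamma$, propose each of the $2nd$ neighboring lattice points with probability $1/(4nd)$, and otherwise stay. Reject a proposal outside $\Gamma$. Accept a proposal $t'\in\Gamma$ with probability $\min\{1,\rho(t')/\rho(t)\}$.

The transition matrix $\mathsf P$ is reversible for $\pi_\Gamma$ and has nonnegative eigenvalues. Its Dirichlet form is

$$\mathcal E_\Gamma(F)=\frac1{4nd}\sum_{\{t,t'\}}\min\{\pi_\Gamma(t),\pi_\Gamma(t')\}\,(F(t)-F(t'))^2,$$

where the sum is over neighboring pairs in $\Gamma$. The next proof uses a weak Poincaré inequality in the sense of [18].

**Lemma 5.2.** *Suppose all $h_v\ge h$, where $0<h\le1$, and put $\tau=16nd/(h\delta^2)$. Start the chain from a law that is at most $3\pi_\Gamma$ at every point. After $\lceil\tau\ln(1/s)\rceil$ steps it is within total variation distance $3\sqrt s$ of $\pi_\Gamma$.*

*Proof.* Let $F:\Gamma\to[0,1]$ and $f(y)=\mathbb E[F(T)\mid Y=y]$. The function $f$ is continuous and piecewise multilinear, hence Lipschitz.

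For a coordinate $a$, let $T_a^+$ and $T_a^-$ be the results of rounding that coordinate up and down, with the other coordinates as in $T$. Put $\Delta_a=F(T_a^+)-F(T_a^-)$. Almost everywhere,

$$\partial_af=\frac{1-\eta}\delta\,\mathbb E[\Delta_a\mid Y=y].$$

The roundings are independent given $Y$, so the Efron–Stein inequality gives

$$\operatorname{Var}(F(T)\mid Y)\le\frac14\sum_a\mathbb E[\Delta_a^2\mid Y].$$

Applying Theorem 1.2 to $f$ and adding the two parts of the variance,

$$\operatorname{Var}F(T)\le\Big(\frac14+\frac1{h\delta^2}\Big)\sum_a\mathbb E\Delta_a^2.\tag{5.5}$$

By (5.1), (5.3) and (5.4), $\mathbb P(T=t)\le(1+s)\pi_\Gamma(t)$. The same calculation bounds the probability that $\{T_a^-,T_a^+\}$ is a given pair $\{t,t'\}$. One tent function is replaced by the indicator of an interval, which has the same integral, and (5.2) applies to either endpoint. So this probability is at most $(1+s)\min\{\pi_\Gamma(t),\pi_\Gamma(t')\}$. The right side of (5.5) is therefore at most $\tau\mathcal E_\Gamma(F)$.

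The law of $T$ is within $s$ of $\pi_\Gamma$, and $(F-\mathbb EF(T))^2$ takes values in $[0,1]$. Hence

$$\operatorname{Var}_{\pi_\Gamma}F\le\tau\mathcal E_\Gamma(F)+s.$$

From here on, variances are under $\pi_\Gamma$. Since the eigenvalues of $\mathsf P$ lie in $[0,1]$,

$$\operatorname{Var}\mathsf PF\le\operatorname{Var}F-\mathcal E_\Gamma(F)\le(1-1/\tau)\operatorname{Var}F+s/\tau.$$

The function $\mathsf PF$ again takes values in $[0,1]$, so iteration gives $\operatorname{Var}\mathsf P^kF\le e^{-k/\tau}+s$.

Take $3F$ to be the initial density with respect to $\pi_\Gamma$. The density after $k$ steps is $3\mathsf P^kF$. For the stated $k$, the total variation distance is at most $\frac32\sqrt{2s}\le3\sqrt s$. $\square$

It remains to provide the starting laws, which is done by lowering the temperature gradually.

*Proof of Theorem 1.1.* For $N=2$, apply Corollary 3.3 to the instance (4.1) with all $r_v=1$. So let $N\ge3$.

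As in [7, 8], a small field can be added at little cost. Increase every $h_v$ by $h=\epsilon/(8n)$. This changes $H$ by at most $\epsilon/8$. It therefore changes $\ln Z_{\rm vec}$ by at most $\epsilon/8$, and $\pi_{\rm vec}$ by at most $\epsilon/4$ in total variation. From now on $H$ and $\Lambda$ refer to the new instance.

Set $s=(c\epsilon/\Lambda^2)^2$ for a sufficiently small absolute constant $c$, and choose the grid by (5.1). For $0\le j\le2\Lambda$, the function $jH/(2\Lambda)$ defines an instance of VECTOR that also satisfies (1.2). Let $\rho_j$ and $\pi_j$ be its versions of $\rho$ and $\pi_\Gamma$. For $j\ge1$ its fields are at least $h/(2\Lambda)$. By (1.2),

$$e^{-1/2}\le\rho_{j+1}/\rho_j\le e^{1/2},\qquad\text{and so}\qquad\pi_j\le3\pi_{j+1}.\tag{5.6}$$

*Sampling on the grid.* Since $\rho_0=1$, the law $\pi_0$ is uniform on $\Gamma$. It can be sampled one node at a time, using dynamic programming to count integer vectors with sum of squares at most $\delta^{-2}$. Then run the chains for $\pi_1,\pi_2,\ldots$ in turn, each for the number of steps in Lemma 5.2. By (5.6), each stage adds at most $3\sqrt s$ to the total variation error.

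In each step, replace the two values of $\rho_j$ by fresh estimates from (4.2) and Corollary 3.3, with accuracy and failure parameter $\epsilon'$. The function $u\mapsto\min\{1,e^u\}$ is 1-Lipschitz. So the step can be coupled to agree with an exact step except with probability $4\epsilon'$.

The number of steps is polynomial and does not depend on $\epsilon'$. An inverse polynomial choice of $\epsilon'$ therefore adds at most $\sqrt s$ to the error of each stage. Thus every $\pi_j$ can be sampled within $8\Lambda\sqrt s=8c\epsilon/\Lambda$ in polynomial time.

*Part (b).* Sample $\pi_{2\Lambda}$ and convert the result to a point $y\in\Omega$ by Lemma 5.1. Sample the XY instance (4.1) within $\epsilon/4$ by Corollary 3.3, and set $z_v=r_v\omega_v/\omega_o$. The total error is at most

$$\epsilon/4+8c\epsilon/\Lambda+s+\epsilon/4\le\epsilon.$$

*Part (a).* Apply (5.4) to $\rho_{2\Lambda}$ and to $\rho_0$. This shows that $Z_{\rm vec}$ is within a factor $(1+s)^{\pm1}$ of

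$$\frac{\sum_\Gamma\rho_{2\Lambda}}{\sum_\Gamma\rho_0}=\prod_{j=0}^{2\Lambda-1}\mathbb E_{\pi_j}\Big[\frac{\rho_{j+1}}{\rho_j}\Big].$$

Estimate each factor by an average over independent approximate samples from $\pi_j$, evaluating the ratios by Corollary 3.3. By (5.6), the sampling bias is $O(c\epsilon/\Lambda)$. By Hoeffding's inequality, polynomially many samples and an inverse polynomial $\epsilon'$ give every factor to relative error $O(c\epsilon/\Lambda)$, with total failure probability at most $1/4$. The product then has relative error $O(c\epsilon)$, which suffices when $c$ is small. $\square$

## 6 Consequences and limits of the reduction

**Fields that are not unidirectional** Consider the isotropic ferromagnet with field vectors $B_v\in\mathbb R^N$, for which

$$H=\sum_{e=uv}J_e\,\varphi_u\cdot\varphi_v+\sum_vB_v\cdot\varphi_v,\qquad J_e\ge0.\tag{6.1}$$

Theorem 1.1 applies whenever every $B_v$ has first coordinate nonnegative and second coordinate zero. In particular, it covers the Heisenberg ferromagnet with fields of arbitrary signs along a single axis. This contrasts with the hardness of the Ising model in such fields [5].

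Theorem 1.1 also covers the classical XXZ model whose axial couplings have arbitrary signs and are no larger in absolute value than the planar couplings.

**Lattice field theories** The $N$-component $|\chi|^4$ model has spins $\chi_v\in\mathbb R^N$ of unrestricted length. Its unnormalized density with respect to Lebesgue measure is

$$\Phi(\chi)=\exp\Big(\sum_{e=uv}J_e\,\chi_u\cdot\chi_v+\sum_v\big[B_v\cdot\chi_v-g_v|\chi_v|^4-\mu_v|\chi_v|^2\big]\Big),$$

where $J_e\ge0$, $g_v>0$, and $\mu_v$ has either sign. Put

$$\Lambda'=1+\sum_eJ_e+\sum_v(|B_v|+|\mu_v|+g_v+1/g_v).$$

**Corollary 6.1.** *Let $N\ge2$ and $B_v=(h_v,0,b_v)$ with $h_v\ge0$. Then both parts of Theorem 1.1 hold for the $|\chi|^4$ model with rational data, with $\Lambda'$ in place of $\Lambda$.*

*Proof.* Take a large integer $R$. Write a point of $S^N$ as $(\phi/R,t)$ with $\phi\in\mathbb R^N$, and put $\ell=2R^2(1-t)$. The function

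$$\sum_{e=uv}J_e\,\phi_u\cdot\phi_v+\sum_v\big[B_v\cdot\phi_v-g_v\ell_v^2-\mu_v\ell_v\big]$$

is, up to an explicit constant, an instance of VECTOR with $N+1$ components. Here $t$ is a transverse coordinate, and the weight is polynomial in $R$ and $\Lambda'$.

Map each spin to the vector $\chi$ with the direction of $\phi$ and with $|\chi|^2=\ell$. Then $\phi=\chi\sqrt{1-|\chi|^2/(4R^2)}$. Surface measure becomes

$$R^{-N}\big(1-|\chi|^2/(4R^2)\big)^{(N-2)/2}\,d\chi\qquad\text{on }|\chi|\le2R.$$

Let $\Phi_R$ be the resulting unnormalized density, without the factors $R^{-N}$. It is enough to make $\int|\Phi_R-\Phi|\le(\epsilon/8)\int\Phi$.

Both densities are at most

$$\prod_v\exp\big(\Lambda'(1+|\chi_v|^2)-|\chi_v|^4/\Lambda'\big)\le\prod_v\exp\big(2\Lambda'^3-|\chi_v|^2\big).$$

So the region where some $|\chi_v|>R_0$ contributes at most $e^{2n\Lambda'^3-R_0^2/2}(2\pi)^{nN/2}$ to either integral. Integrating over cubes inside the unit balls gives $\int\Phi\ge e^{-\Lambda'}(2/\sqrt N)^{nN}$. A polynomial $R_0\ge1$ therefore makes this region contribute at most $(\epsilon/32)\int\Phi$ to each.

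Outside that region, for $R\ge R_0$,

$$|\ln(\Phi_R/\Phi)|\le(\Lambda'R_0^4+nNR_0^2)/R^2.$$

A polynomial choice of $R$ finishes the proof. $\square$

**Limits** The following routine reductions from MAX-CUT show that some restriction on the fields and on the transverse couplings is necessary.

**Theorem 6.2.** *Unless $\mathrm{NP}=\mathrm{RP}$, neither of the following partition functions can be approximated within a factor of 2 in randomized time polynomial in the input length and the total size of the coefficients.*

*(a) The ferromagnet (6.1) with unrestricted fields $B_v\in\mathbb R^N$, for any fixed $N\ge2$.*

*(b) The model (1.1) with $h_v$, $b_v$ and $Q_v$ all zero and with the weaker condition $\|A_e\|\le\kappa J_e$, for any fixed $N\ge3$ and rational $\kappa>1$.*

*Proof.* Let $H^*=\max H$, let $\Lambda$ satisfy (1.2), and let $Z(\beta)$ be the partition function of $\beta H$. A spherical cap of radius $t\le1$ has measure at least $c_Nt^{N-1}$. Hence

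$$\beta H^*\ge\ln Z(\beta)\ge\beta(H^*-\Lambda t)+n\ln(c_Nt^{N-1}).$$

With $\beta$ and $1/t$ polynomially large, an approximation of $Z(\beta)$ determines $H^*$ within $1/10$.

Both reductions use a core graph whose nodes are assigned unit vectors $a_v$, called axes. Core edges have $J_e=1$. Leaves are attached to each core node by edges with $J_e=K$. They will be chosen so that, after maximizing over their spins, the leaves at $v$ contribute at most

$$K\big[C-c\big(1-(\varphi_v\cdot a_v)^2\big)\big],\tag{6.2}$$

with equality at $\varphi_v=\pm a_v$. Here $C$ and $c>0$ are constants.

Let $t_v$ be the distance from $\varphi_v$ to the nearer of $\pm a_v$, so that $1-(\varphi_v\cdot a_v)^2\ge t_v^2/2$. Moving every core spin to that nearer point gains at least $\frac12cK\sum_vt_v^2$ from the leaves. It loses at most $\kappa\sum_v\deg(v)t_v$ on the core edges, where degrees are taken in the core and $\kappa=1$ in case (a). The net loss is at most $\sum_v\kappa^2\deg(v)^2/(2cK)$. For polynomial $K$, the value $H^*$ is thus within $1/10$ of the maximum over states with $\varphi_v=\xi_va_v$, $\xi_v=\pm1$.

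(a) For each vector $w$ in an orthonormal basis of $a_v^\perp$, attach two leaves with fields $\pm Kw$. With $p=\varphi_v\cdot w$, their maximum contribution is

$$K\big(\sqrt{2+2p}+\sqrt{2-2p}\big)\le\sqrt2K(2-p^2/4),$$

with equality at $p=0$. Summing over the basis gives (6.2).

Fix three coplanar unit vectors with pairwise inner products $-1/2$. Given an instance of MAX-CUT, replace each edge $uv$ by a path $u,u',v',v$. Give the original nodes the first axis, and give $u'$ and $v'$ the other two. The path contributes

$$-\tfrac12(\xi_u\xi_{u'}+\xi_{u'}\xi_{v'}+\xi_{v'}\xi_v).$$

Its maximum over the two inner signs is $3/2$ if $\xi_u\ne\xi_v$ and $1/2$ otherwise. So $H^*$ determines the maximum cut. Rounding the fields to rationals with total error $1/10$ does not affect this.

(b) Let every axis be the first transverse direction, and let $A_e=-\kappa J_e\operatorname{diag}(1,0,\ldots,0)$ on every edge. Attach one leaf to each core node. With $p=y_{v,1}$, its maximum contribution is

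$$K\sqrt{|x_v|^2+\kappa^2p^2}\le K\Big[\kappa-\frac{\kappa^2-1}{2\kappa}(1-p^2)\Big],$$

which gives (6.2). Take the core to be the MAX-CUT instance. Each core edge contributes $-\kappa\xi_u\xi_v$, so $H^*$ again determines the maximum cut. $\square$

For the isotropic ferromagnet with $N\ge2$, fields ranging freely over a subspace of dimension $N-2$ are therefore tractable, while dimension $N$ is hard. Dimension $N-1$ is not settled here, nor is the more general case of fields in a closed half-space of $\mathbb R^N$. Conditioning on $N-1$ coordinates leaves an Ising model, and the inequality of Lemma 3.4 is false for real spins.
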